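\documentclass[a4paper, 12pt]{article}

\usepackage[sort&compress]{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsthm, amsmath, amssymb}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\prob}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\nm}{\mathsf{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Jqv}{\langle J \rangle}
\newcommand{\Jqvhat}{\widehat{\Jqv}_n}

\title{A short proof of posterior normality for the volatility of a jump diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When a jump diffusion is sampled at discrete times, its jumps are a nuisance for inference on its volatility. Martin, Ouyang, and Domagni proposed leaving the jumps out of the likelihood and adjusting the posterior afterwards, and they supported this with a Bernstein--von Mises theorem. We give a short, self-contained proof of that theorem. The formula for the score shows that the posterior density and its normal approximation lie above a common function whose integral is nearly one. This bounds their total variation distance explicitly, and all that remains is to check that the realized variance converges. No likelihood expansion, contraction rate, or general posterior limit theorem is used. The temperature may be random, and the prior density need only be continuous and positive at the limit point.
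\end{abstract}

\section{Introduction}
\label{S:intro}

Asset prices move mostly by small fluctuations and occasionally by large, abrupt steps. A basic model with both features is
\begin{equation}
\label{eq:model}
X_t = \beta t + \theta^{1/2} W_t + J_t, \quad t \in [0,T],
\end{equation}
in which $\beta \in \RR$ is the drift, $\theta \in \RR^+ = (0,\infty)$ is the volatility, $W$ is a standard Brownian motion, and $J$ is a step process, independent of $W$, with almost surely finitely many jumps; see \citet{asj2014} for background. The problem is to quantify uncertainty about $\theta$ from $n$ observations of $X$, with $T$ fixed and the law of $J$ unknown. \citet{mod2016} do this with a tempered posterior built from a likelihood that omits the jumps. Their main theorem states that this posterior is asymptotically normal in total variation. They deduce that a suitable temperature and shift give a posterior with the correct center and the efficient variance.

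Their argument has three stages. A Laplace approximation and a non-central chi-square calculation are used to get a root-$n$ contraction rate, local asymptotic normality is checked, and the Bernstein--von Mises theorem of \citet[Theorem~2.1]{kv2012} for misspecified models is invoked. \citet{wfk2021} keep this plan in their extension to infinite jump activity and noisy data, and \citet{ray2026} likewise use local asymptotic normality to study data-dependent temperatures. The shortest existing route that we know goes instead through \citet[Theorem~4]{miller2021}. There one verifies a quadratic expansion with a uniform cubic remainder, together with a separation condition. The theorem then supplies the limits of the normalizing constant and of the rescaled density, by generalized dominated convergence. Finally, since the temperature converges only in probability, one passes to subsequences. Convexity arguments are also available, for exponential families \citep{crain1975} and for log-concave posteriors \citep{brunel2026}, as is Stein's method \citep{fischer2022}. The last two require, respectively, a log-concave and a differentiable prior.

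The proof given here replaces these steps by one finite-sample inequality. In Section~\ref{S:model} we observe that the score of the tempered likelihood is exactly that of a normal curve, except that its variance changes with $\theta$. Near the maximizer, the likelihood and the normal curve in the theorem therefore lie between the same two normal curves. Dividing the lower curve by essentially the area of the upper one gives a function below both densities, and Theorem~\ref{thm:bvm} follows because its integral is close to one. This one comparison handles the shape of the likelihood, the prior, and the random temperature together. There is no remainder to estimate, no rescaling, and no subsequence, and the normalizing constant is only bounded from above. Section~\ref{S:correcting} derives the result for the adjusted posterior, and the Appendix contains the complete proofs.

The ingredients have a long history. Enclosing a likelihood between normal curves is classical \citep{walker1969, chen1985}, and it appears in finite-sample form in \citet{panov2015} and \citet{kasprzak2022}. That a one-sided comparison of densities controls total variation underlies the lemma of \citet{scheffe1947}, and is also used by \citet{brunel2026}. Treating the posterior deterministically before bringing in the data follows \citet{chen1985} and \citet{miller2021}. Our contribution is the way these are combined: the enclosure is read off the exact score and is chosen to contain the limiting normal curve too, so that no further approximation is needed.

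\section{A jump-free working model}
\label{S:model}

Let $\Delta_n = T/n$ and $t_i = i\Delta_n$, and write $D_i = X_{t_i} - X_{t_{i-1}}$, $i=1,\ldots,n$, for the observed increments. The working model treats these as independent $\nm(0,\theta\Delta_n)$ variables. Its likelihood and the corresponding maximizer are
\begin{equation}
\label{eq:lik}
L_n(\theta) = \theta^{-n/2} \exp\Bigl\{-\frac{n\hat\theta_n}{2\theta}\Bigr\}
\quad \text{and} \quad
\hat\theta_n = \frac1T \sum_{i=1}^n D_i^2.
\end{equation}
Given a prior probability density $\pi$ on $\RR^+$ and a temperature $\kappa_n > 0$, which may be random, the posterior $\Pi_n$ has density
\begin{equation}
\label{eq:post}
\pi_n(\theta) = \frac{L_n(\theta)^{1/\kappa_n}\,\pi(\theta)}{\int_0^\infty L_n(u)^{1/\kappa_n}\,\pi(u)\,du}, \quad \theta \in \RR^+.
\end{equation}
The denominator is finite and positive almost surely, since $0 < L_n \leq L_n(\hat\theta_n)$. We regard $\Pi_n$ as a distribution on $\RR$. For distributions $P$ and $Q$ with densities $p$ and $q$, the total variation distance is
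\begin{equation}
\label{eq:tv}
d(P,Q) = \sup_A |P(A) - Q(A)| = 1 - \int \min(p,q).
\end{equation}

We keep the notation of \citet{mod2016}. The true parameters are $\beta^\star$ and $\theta^\star > 0$, the true law is $\prob^\star$, and $\prob_J^\star$, $\E_J^\star$, and $\V_J^\star$ denote probability, mean, and variance given $J$. The path $J$ starts at zero and has non-zero jumps $\xi_1,\ldots,\xi_K$, where $K < \infty$. Put $\mu_i = J_{t_i} - J_{t_{i-1}}$. Under $\prob_J^\star$, the increments are independent and
\[ D_i \sim \nm(\beta^\star\Delta_n + \mu_i, \, \theta^\star\Delta_n). \]
Once $\Delta_n$ is smaller than every gap between jump times, the non-zero $\mu_i$ are exactly $\xi_1,\ldots,\xi_K$. Define
\[ \Jqv = \sum_{k=1}^K \xi_k^2 \quad \text{and} \quad \theta^\dagger = \theta^\star + T^{-1}\Jqv. \]
The condition on the temperature is that
\begin{equation}
\label{eq:temp}
\kappa_n \to \kappa^\dagger \in (0,\infty) \quad \text{in $\prob_J^\star$-probability},
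\end{equation}
where $\kappa^\dagger$ may depend on $J$. That $\kappa^\dagger$ is positive and finite is implicit in the original statement, where it is a factor in a normal variance. The following is Theorem~1 of \citet{mod2016}, with the condition on the prior imposed only at $\theta^\dagger$ instead of on a neighborhood.

\begin{theorem}
\label{thm:bvm}
Let $J$ be a path for which \eqref{eq:temp} holds and $\pi$ is continuous and positive at $\theta^\dagger$. Then, as $n \to \infty$,
\[ d\bigl(\Pi_n, \, \nm(\hat\theta_n, 2\kappa^\dagger\theta^{\dagger 2}n^{-1})\bigr) \to 0 \quad \text{in $\prob_J^\star$-probability}. \]
If the hypotheses hold for $\prob^\star$-almost all $J$, then the distance tends to zero in $\prob^\star$-probability as well.
\end{theorem}

\begin{proof}
Deferred to Appendix~\ref{A:bvm}.
\end{proof}

The reason for the theorem can be seen by differentiating \eqref{eq:lik} once:
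\begin{equation}
\label{eq:score}
\frac{d}{d\theta} \log L_n(\theta)^{1/\kappa_n} = -\frac{\theta - \hat\theta_n}{2\kappa_n\theta^2/n}.
\end{equation}
With a constant in the denominator, the right side would be the logarithmic derivative of a normal density with mean $\hat\theta_n$ and that constant as its variance. On a short interval around $\hat\theta_n$, the denominator is within a factor close to one of $2\kappa^\dagger\theta^{\dagger 2}/n$. The interval need not shrink with $n$, which is why no rate of convergence for $\hat\theta_n$ or $\kappa_n$ enters. The sign of \eqref{eq:score} takes care of everything outside the interval.

\section{Adjusting for the jumps}
\label{S:correcting}

The center of $\Pi_n$ converges to $\theta^\dagger$, which exceeds $\theta^\star$ by $T^{-1}\Jqv$. \citet{mod2016} estimate the excess using
\[ \Jqvhat = \sum_{i=1}^n D_i^2 \, 1(|D_i| > \eta_n), \]
where $\eta_n$ is a positive constant times $n^{-\omega}$ and $0 < \omega < \frac12$. They establish a rate of convergence in mean. All that is needed here is that, for each path $J$,
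\begin{equation}
\label{eq:Jcons}
\Jqvhat \to \Jqv \quad \text{in $\prob_J^\star$-probability}.
\end{equation}
Appendix~\ref{A:threshold} obtains this from a union bound, following the observation of \citet{mancini2009} that a threshold eventually selects exactly the increments containing a jump.

Now take the temperature
\begin{equation}
\label{eq:kappa}
\kappa_n = (\tilde\theta_n/\hat\theta_n)^2, \quad \text{where} \quad \tilde\theta_n = \hat\theta_n - T^{-1}\Jqvhat,
\end{equation}
and let $\widetilde\Pi_n$ be the law on $\RR$ of $\theta - T^{-1}\Jqvhat$ when $\theta \sim \Pi_n$. On the event $\kappa_n = 0$, whose probability will be seen to vanish, $\Pi_n$ can be defined arbitrarily. The next statement is Theorem~2 of \citet{mod2016}.

\begin{theorem}
\label{thm:fixed}
Let $\kappa_n$ be given by \eqref{eq:kappa}, and let $J$ be a path for which $\pi$ is continuous and positive at $\theta^\dagger$. Then, as $n \to \infty$,
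\[ d\bigl(\widetilde\Pi_n, \, \nm(\tilde\theta_n, 2\theta^{\star 2}n^{-1})\bigr) \to 0 \quad \text{in $\prob_J^\star$-probability}. \]
If the hypothesis holds for $\prob^\star$-almost all $J$, then the distance tends to zero in $\prob^\star$-probability as well.
\end{theorem}

\begin{proof}
The proof of Theorem~\ref{thm:bvm} begins by showing, with no condition on $\kappa_n$, that $\hat\theta_n \to \theta^\dagger$ in $\prob_J^\star$-probability. Together with \eqref{eq:Jcons}, this gives $\tilde\theta_n \to \theta^\star$, so \eqref{eq:temp} holds with $\kappa^\dagger = (\theta^\star/\theta^\dagger)^2 > 0$. Apply Theorem~\ref{thm:bvm} and translate both distributions by $-T^{-1}\Jqvhat$, which leaves $d$ unchanged.
\end{proof}

The adjusted posterior is thus centered asymptotically at a consistent estimator of $\theta^\star$. The variance $2\theta^{\star 2}/n$ of its normal approximation is the Cram\'er--Rao bound for the model without jumps.

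\section{Concluding remarks}
\label{S:discuss}

The proof of Theorem~\ref{thm:bvm} consists of a deterministic inequality and a law of large numbers, and the model \eqref{eq:model} is used only for the second. Applied to non-random sequences, the argument shows that the distance in the theorem tends to zero whenever $\hat\theta_n \to \theta^\dagger \in \RR^+$, $\kappa_n \to \kappa^\dagger \in \RR^+$, and $\pi$ is continuous and positive at $\theta^\dagger$.

Consequently, the unconditional statement holds well beyond \eqref{eq:model}. For any semimartingale $X$, the sum $\sum_i D_i^2$ converges in probability to the quadratic variation $[X]_T$ \citep[Theorem~I.4.47]{js2003}. Put $\theta^\dagger = T^{-1}[X]_T$, and suppose that $\kappa_n \to \kappa^\dagger$ in probability and that the conditions above on $\theta^\dagger$, $\kappa^\dagger$, and $\pi$ hold almost surely. Every subsequence has a further subsequence along which $(\hat\theta_n,\kappa_n) \to (\theta^\dagger,\kappa^\dagger)$ almost surely, so the distance tends to zero in probability. This allows stochastic volatility, infinitely many jumps, and dependence between $J$ and $W$. It concerns only the shape of the posterior. Frequentist coverage in such models also requires a central limit theorem for the adjusted center, for which see \citet{wfk2021}.

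\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:bvm}}
\label{A:bvm}

We start with the inequality. Here $n$, $\hat\theta_n$, and $\kappa_n$ are fixed positive numbers.

\begin{lemma}
\label{lem:bound}
Let $r, m, M, a, b$ be positive numbers such that $I = [\hat\theta_n - r, \hat\theta_n + r] \subset \RR^+$ and
\[ m \leq \pi(\theta) \leq M \quad \text{and} \quad a^2 \leq 2\kappa_n\theta^2/n \leq b^2 \quad \text{for all $\theta \in I$}. \]
Then, for every $\sigma \in [a,b]$,
\begin{equation}
\label{eq:bound}
d\bigl(\Pi_n, \, \nm(\hat\theta_n,\sigma^2)\bigr) \leq 1 - \frac{ma\,(1 - a^2/r^2)}{Mb + e^{-r^2/(2b^2)}}.
\end{equation}
\end{lemma}

\begin{proof}
For $s > 0$, let $g_s(\theta) = \exp\{-(\theta - \hat\theta_n)^2/(2s^2)\}$. Its integral over $\RR$ is $cs$, where $c = \int e^{-z^2/2}\,dz > 1$. Let $\ell(\theta) = \{L_n(\theta)/L_n(\hat\theta_n)\}^{1/\kappa_n}$, so that $\pi_n = \ell\pi/\int \ell\pi$. By \eqref{eq:score},
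\[ \ell(\theta) = \exp\Bigl\{ -\int_{\hat\theta_n}^{\theta} \frac{u - \hat\theta_n}{2\kappa_n u^2/n}\,du \Bigr\}, \quad \theta \in \RR^+. \]
Hence $g_a \leq \ell \leq g_b$ on $I$. Also, $\ell$ decreases as $\theta$ moves away from $\hat\theta_n$ in either direction, so outside $I$ it is at most $\eps = g_b(\hat\theta_n \pm r) = e^{-r^2/(2b^2)}$. Since $\pi$ integrates to one,
\[ \int \ell\pi \leq M\int g_b + \eps \leq c\,(Mb + \eps). \]
Therefore the posterior density is at least
\[ h = \frac{m\,g_a\,1_I}{c\,(Mb + \eps)}. \]
So is the normal density, because $g_\sigma/(c\sigma) \geq g_a/(cb)$ and $m \leq M$. By \eqref{eq:tv}, the distance is at most $1 - \int h$. Chebyshev's inequality for $\nm(\hat\theta_n,a^2)$ gives $\int_I g_a \geq ca\,(1 - a^2/r^2)$, and \eqref{eq:bound} follows.
\end{proof}

Now fix $J$. We first check that $\hat\theta_n \to \theta^\dagger$ in $\prob_J^\star$-probability. We have $\sum_i \mu_i = J_T$ and, for all large $n$, $\sum_i \mu_i^2 = \Jqv$. For such $n$,
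\[ \E_J^\star(\hat\theta_n) = \theta^\star + \frac1T\sum_{i=1}^n (\beta^\star\Delta_n + \mu_i)^2 = \theta^\dagger + \frac{\beta^{\star 2}T + 2\beta^\star J_T}{n} \to \theta^\dagger. \]
If $Y \sim \nm(\nu,v)$, then $\V(Y^2) = 2v^2 + 4\nu^2 v \leq 4v\,\E(Y^2)$. Summing this over the independent increments gives
\[ \V_J^\star(\hat\theta_n) \leq 4\theta^\star n^{-1}\,\E_J^\star(\hat\theta_n) \to 0, \]
and the convergence of $\hat\theta_n$ follows from Chebyshev's inequality.

Next, put $\sigma_n^2 = 2\kappa^\dagger\theta^{\dagger 2}/n$ and $d_n = d(\Pi_n, \nm(\hat\theta_n,\sigma_n^2))$. Given $\delta > 0$, choose $\lambda > 1$ with $1 - \lambda^{-4} < \delta$. By continuity, there is a positive $r < \min(\theta^\dagger/2, \kappa^\dagger)$ such that the ratios
\[ \frac{\pi(\theta)}{\pi(\theta^\dagger)} \quad \text{and} \quad \Bigl(\frac{\kappa}{\kappa^\dagger}\Bigr)^{1/2}\frac{\theta}{\theta^\dagger} \]
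both lie in $[\lambda^{-1},\lambda]$ whenever $|\theta - \theta^\dagger| \leq 2r$ and $|\kappa - \kappa^\dagger| \leq r$. The event
\[ A_n = \bigl\{|\hat\theta_n - \theta^\dagger| \leq r, \; |\kappa_n - \kappa^\dagger| \leq r\bigr\} \]
has $\prob_J^\star$-probability tending to one. On $A_n$, Lemma~\ref{lem:bound} applies with
\[ m = \pi(\theta^\dagger)/\lambda, \quad M = \lambda\,\pi(\theta^\dagger), \quad a = \sigma_n/\lambda, \quad b = \lambda\sigma_n, \quad \sigma = \sigma_n. \]
With these choices, the right side of \eqref{eq:bound} is non-random given $J$. Since $a \to 0$ and $b^{-1}e^{-r^2/(2b^2)} \to 0$, it converges to $1 - ma/(Mb) = 1 - \lambda^{-4} < \delta$. Thus $\prob_J^\star(d_n > \delta) \leq \prob_J^\star(A_n^c)$ for all large $n$, which proves the conditional statement.

If the hypotheses hold for almost all $J$, then $\prob^\star(d_n > \delta) = \E^\star\{\prob_J^\star(d_n > \delta)\} \to 0$ by bounded convergence. \qed

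\subsection{Proof of Equation \eqref{eq:Jcons}}
\label{A:threshold}

Fix $J$ and put $Z_i = D_i - \mu_i \sim \nm(\beta^\star\Delta_n, \theta^\star\Delta_n)$. Take $n$ so large that the jumps fall in distinct sampling intervals, every $|\xi_k|$ exceeds $2\eta_n$, and $|\beta^\star|\Delta_n \leq \eta_n/2$. The union bound and the normal tail bound give
\[ \prob_J^\star\Bigl(\max_{i \leq n}|Z_i| > \eta_n\Bigr) \leq 2n\exp\Bigl\{-\frac{\eta_n^2}{8\theta^\star\Delta_n}\Bigr\} \to 0, \]
since $\eta_n^2/\Delta_n$ is a positive multiple of $n^{1-2\omega}$. When $\max_i |Z_i| \leq \eta_n$, we have $|D_i| > \eta_n$ if and only if $\mu_i \neq 0$. On that event,
\[ |\Jqvhat - \Jqv| = \Bigl|\sum_{i:\,\mu_i \neq 0} (2\mu_i Z_i + Z_i^2)\Bigr| \leq 2\eta_n\sum_{k=1}^K |\xi_k| + K\eta_n^2, \]
and the right side tends to zero. \qed

\end{document}
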